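# The Limits of Relative Accuracy in Streaming Low-Rank Matrix Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropp, Yurtsever, Udell, and Cevher compute a rank-$r$ approximation of a streaming $m\times n$ matrix from three linear sketches, and they find that the relative error is tiny when the spectrum decays. This paper determines how small that error can be in the worst case. We study the expected relative Frobenius error on classes of real matrices specified by a tail ratio and a spectral gap, with a sketch parameter $k$ that is large compared with the rank parameters and small compared with the dimensions. We obtain upper and lower bounds that match up to constants, both for the three-sketch format with a core of moderate size and for arbitrary linear sketches. With strong decay and no gap, the three-sketch format loses a factor of order at least $((m+n)/k)^{1/4}$ at storage $2k(m+n)$, whatever the reconstruction. Storing only the diagonal blocks of a larger core sketch removes this loss. For exponentially decaying tails with no gap assumption, and $\log(m+n)\ll k\ll\min\{m,n\}$, the original error bound has the best exponent available to any linear sketch. A deterministic method attains twice that exponent when the matrix arrives by columns.

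## 1. Motivation

A matrix that is too large to keep can be compressed, while it is being generated, by a random linear map. Tropp, Yurtsever, Udell, and Cevher [TYUC19] developed this idea into a practical method for scientific data. They maintain a range sketch, a co-range sketch, and a small core sketch, from which they extract a truncated SVD.

Their main argument for the method is its high relative accuracy on matrices with decaying spectra. This raises three questions. Does their analysis capture the accuracy of the method? Could another linear sketch of the same size do better? And how much accuracy does linearity itself cost?

### 1.1. Relative Error and Spectral Decay

Let $A\in\mathbb R^{m\times n}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$ and tail energies $\tau_{j+1}^2=\sum_{i>j}\sigma_i^2$. Following [TYUC19, Sec. 7.2], we score a matrix $B$ of rank at most $r$ by
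$$
\operatorname{rel}(A,B):=\frac{\|A-B\|_F}{\tau_{r+1}(A)}-1 .
$$

Two features of the scree curve $j\mapsto\tau_{j+1}^2$ will matter: how far it drops between $r$ and a later index $\varrho$, and how sharp its knee is at $r$. For $\varrho\ge r\ge1$, $\xi\in(0,1]$, and $\gamma\ge0$, define
$$
\mathcal M(\varrho,\xi,\gamma):=\left\{A:\ \tau_{r+1}>0,\quad \tau_{\varrho+1}\le\xi\,\tau_{r+1},\quad \sigma_r^2-\sigma_{r+1}^2\ge\gamma\,\tau_{r+1}^2\right\}.
$$
The choice $\gamma=0$ imposes no gap.

The method of [TYUC19] has a range parameter $k$ and a core parameter $s$, and it stores $k(m+n)+s^2$ numbers. For Gaussian test matrices, $s\ge2k+1$, and $\varrho<k-1$, the result [TYUC19, Cor. 5.5] bounds the expected relative error on this class by
$$
2\left[\frac{s-1}{s-k-1}\cdot\frac{k+\varrho-1}{k-\varrho-1}\right]^{1/2}\xi. \tag{1.1}
$$
This quantity is at least $2\xi$ for all $k$ and $s$.

### 1.2. Contributions

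The correct order of the error is given by the function
$$
\Lambda(k,s):=\frac{r\xi^2}{k}+\frac{r\xi^2}{\xi\sqrt{ks}+\gamma ks}. \tag{1.2}
$$
The first term is quadratic in the tail ratio $\xi$. When $\gamma=0$, the second term equals $r\xi/\sqrt{ks}$, so it is linear in $\xi$.

In the first three items below, assume that $2r\le\varrho\le k/4$ and $10k\le\min\{m,n\}$. Errors are worst-case expectations over $\mathcal M(\varrho,\xi,\gamma)$.

- **The original method.** For $2k\le s\le\max\{m,n\}/7$, the Gaussian method of [TYUC19] has error of order $\Lambda(k,s)$. Other test matrices or reconstruction rules can gain only a constant factor. (Theorems 3.1 and 4.1.)

- **The best linear sketch.** The least error of any linear sketch of size $2k(m+n)$ has order $\Lambda(k,m+n)$. A block-diagonal core sketch attains it. (Theorem 4.1 and Corollary 4.2.)

- **A separation.** When $\gamma=0$ and $\xi^2\le k/(m+n)$, every three-sketch method of that size is worse than the best linear sketch by a factor of order at least $((m+n)/k)^{1/4}$. (Corollary 4.2.)

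- **The cost of linearity.** Suppose that the singular values beyond the $r$th decay at least like $\omega^j$, with $r$ and $\omega$ fixed and no gap assumed. For $\log(m+n)\ll k\ll\min\{m,n\}$, the best linear sketch of size $k(m+n)$ has worst-case error $\omega^{(1+o(1))k}$. If the matrix arrives by columns, a variant of Frequent Directions has error $O(\omega^{2k})$ with asymptotically the same storage. (Theorem 4.3 and Proposition 4.4.)

### 1.3. Roadmap

Section 2 describes the sketch and reviews earlier work. Section 3 states the upper bound, and Section 4 states the lower bounds. The main proofs are in Appendices A and B.

### 1.4. Notation

All matrices are real. The Frobenius, spectral, and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|$, and $\|\cdot\|_*$. A best rank-$r$ approximation of $A$ is written $[\![A]\!]_r$. An *orthonormal* matrix has orthonormal columns. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

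## 2. Sketching with a Split Core

### 2.1. The Sketch

Fix a range parameter $k<\min\{m,n\}$, a block size $t\ge2k$, and a number $\ell\ge1$ of blocks. Set $s:=\ell t$. Draw test matrices $\Upsilon\in\mathbb R^{k\times m}$ and $\Omega\in\mathbb R^{k\times n}$, along with $\Phi_i\in\mathbb R^{t\times m}$ and $\Psi_i\in\mathbb R^{t\times n}$ for $i=1,\dots,\ell$. We maintain
$$
X:=\Upsilon A,\qquad Y:=A\Omega^T,\qquad Z_i:=\Phi_iA\Psi_i^T\quad(i=1,\dots,\ell). \tag{2.1}
$$

The case $\ell=1$ is the sketch of [TYUC19], which we call the *three-sketch format*. In general, the $Z_i$ are the diagonal blocks of an $s\times s$ core sketch. They occupy $st$ numbers instead of $s^2$.

### 2.2. Computing the Truncated Approximation

Thin QR factorizations of $Y$ and $X^T$ give orthonormal matrices $Q\in\mathbb R^{m\times k}$ and $P\in\mathbb R^{n\times k}$. Each block yields an estimate of the core matrix $M:=Q^TAP$. We average these estimates and then truncate:
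$$
\hat M:=\frac1\ell\sum_{i=1}^{\ell}(\Phi_iQ)^\dagger Z_i\big((\Psi_iP)^\dagger\big)^T,
\qquad
\hat A_r:=Q\,[\![\hat M]\!]_r\,P^T. \tag{2.2}
$$
For $\ell=1$, this is exactly the reconstruction in [TYUC19].

### 2.3. Intuition

Here is a heuristic reading of (1.2), with $\tau_{r+1}=1$. Compression from $A$ to $M$ lowers each squared singular value by about $\xi^2/k$. This accounts for the first term.

The entries of $\hat M-M$ have size about $\xi/\sqrt{ks}$. If $\sigma_r$ and $\sigma_{r+1}$ are well separated, this noise has a second-order effect. If they are nearly tied, the noise can make us retain the wrong directions, which has a first-order cost. This accounts for the second term.

The off-diagonal blocks of a large core sketch are largely redundant. Indeed, if $A$ has only $K$ nonzero rows, then the $s^2$ entries of $\Phi A\Psi^T$ contain at most $Ks$ linearly independent measurements.

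### 2.4. Discussion of Related Work

**Numerical linear algebra.** The three-sketch format comes from [BWZ16, Upa16]. The bound (1.1) handles truncation by the triangle inequality, as in [TYUC17, Prop. 6.1]. The recent one-pass method of Chang and Yang [CY26] relies on the same step. For the truncated generalized Nyström method, Chen et al. [CKH+24] use sketch sizes $O(r/\varepsilon)$ and $O(r/\varepsilon^3)$ to reach relative error $\varepsilon$. Epperly and Webber [EW26] prove sharp upper and lower bounds for the randomized SVD and for generalized Nyström approximation. Their results concern fixed reconstruction formulas without truncation.

**Theoretical computer science.** For arbitrary inputs, relative error $\varepsilon$ can be achieved with $O(r(m+n)/\varepsilon+\operatorname{poly}(r/\varepsilon))$ words [BWZ16], and the leading term is necessary [CW09]. This is the case $\xi=1$, $\gamma=0$, in which the first term of (1.2) hides the second. Price and Xun [PX24] prove a lower bound for linear sketches in a different problem, recovery of a top eigenvector under a large spectral ratio. To our knowledge, the second term of (1.2) and the resulting separations are new.

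**Techniques.** A transition between gap-free and gap-dependent rates is known for the excess risk of PCA [RW20, Wah21]. Lemma A.5 adapts the projector calculus of Reiß and Wahl [RW20]. Averaging unbiased sketched least-squares solutions is an established device; see [BP20]. Reflecting a Gaussian input within a fiber of the measurement map is a standard argument in information-based complexity [TWW88].

## 3. *A Priori* Error Bounds

### 3.1. Analysis of the Truncated Approximation

The first result covers the original method and the split core together.

**Theorem 3.1 (Truncated Approximation: Upper Bound).** *Assume that $r\le\varrho\le k/4$ and $t\ge2k$. Form the sketch (2.1) with independent standard normal test matrices, and let $s=\ell t$. For every $A\in\mathcal M(\varrho,\xi,\gamma)$, the approximation (2.2) satisfies*
$$
\mathbb E\operatorname{rel}(A,\hat A_r)\le C\,\Lambda(k,s).
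$$

The proof occupies Appendix A.

The algorithm does not use $\varrho$, $\xi$, or $\gamma$. Since $\Lambda(k,s)\le2r\xi/k$, the theorem improves (1.1) by a factor of order at least $k/r$. The bound depends on the blocks only through $s$, so diagonal blocks of size $2k$ give the same guarantee as the full $s\times s$ core.

**Example 3.2 (Polynomial Decay).** Let $\sigma_j=j^{-p}$ with $p>1/2$, and take $\varrho=\lfloor k/4\rfloor\ge r$. With constants depending on $p$, we have $\xi^2\asymp(r/k)^{2p-1}$ and $\gamma\asymp r^{-2}$. The bound (1.1) has order $(r/k)^{p-1/2}$. Theorem 3.1 gives $O((r/k)^{2p})$ once $s\ge r^2$.

### 3.2. Guidance for the Core Parameter

The first term of (1.2) dominates as soon as
$$
s\ge\min\{k/\xi^2,\ 1/\gamma\}.
$$
Thus a small core suffices for a heavy tail or a sharp knee. A large core is needed when the tail is light and the truncation may cut through a cluster of singular values.

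Suppose that we allot $k(m+n)$ numbers to the core. A single block allows only $s\le\sqrt{k(m+n)}$. When $m+n\ge4k$, the choice
$$
t=2k,\qquad \ell=\lfloor(m+n)/(4k)\rfloor \tag{3.1}
$$
fits the same allotment and gives $s\ge(m+n)/4$.

**Remark 3.3 (Storing the Test Matrices).** As in [TYUC19], our storage counts exclude the test matrices. Gaussian test matrices are large under (3.1). Section A.6 gives a slower sketch with the same error bound that needs only $O(k(m+n))$ numbers, including its test matrices.

## 4. Lower Bounds

A *linear sketching method of size $T$* consists of a random linear map $\mathscr S:\mathbb R^{m\times n}\to\mathbb R^T$ and a measurable reconstruction rule. The map is drawn independently of the input. The rule sees $\mathscr S$, $\mathscr S(A)$, and any further independent randomness, and it returns a matrix $B$ of rank at most $r$.

The *risk* of the method on a class of inputs is the supremum of $\mathbb E\operatorname{rel}(A,B)$ over that class. The method may know the class, and we place no limit on its arithmetic.

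### 4.1. Classes with a Tail Ratio and a Gap

**Theorem 4.1 (Lower Bounds).** *Assume that $2r\le\varrho\le k/4$ and $10k\le\min\{m,n\}$. The following hold on $\mathcal M(\varrho,\xi,\gamma)$ for all $\xi\in(0,1]$ and $\gamma\ge0$.*

*(a) Every linear sketching method of size at most $2k(m+n)$ has risk at least $c\,\Lambda(k,m+n)$.*

*(b) Let $2k\le s\le\max\{m,n\}/7$. Every method that uses the three-sketch format with parameters $(k,s)$ has risk at least $c\,\Lambda(k,s)$. The four test matrices may have any joint distribution.*

See Sections B.3 and B.4 for the proof. Part (b) shows that the reconstruction in [TYUC19] is optimal for its sketch, up to a constant. The sketch itself can be improved.

**Corollary 4.2 (Optimal Use of a Storage Budget).** *Keep the assumptions of Theorem 4.1. The least risk among linear sketching methods of size at most $2k(m+n)$ has order $\Lambda(k,m+n)$. The Gaussian split core with parameters (3.1) attains this order.*

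*If also $\gamma=0$ and $\xi^2\le k/(m+n)$, then the least risk has order*
$$
\frac{r\xi}{k^{1/2}(m+n)^{1/2}},
$$
*while every three-sketch method within the same budget has risk at least*
$$
\frac{c\,r\xi}{k^{3/4}(m+n)^{1/4}} .
$$

### 4.2. Exponential Decay

For an exponentially decaying spectrum, a constant factor in the storage changes the exponent of the error. We therefore need a finer count of measurements. For $\omega\in(0,1)$, define
$$
\mathcal E(\omega):=\left\{A:\ \sigma_{r+1}>0\ \text{ and }\ \sigma_{r+1+j}\le\omega^j\sigma_{r+1}\ \text{ for all } j\ge1\right\}.
$$

**Theorem 4.3 (Exponential Decay: Optimal Exponent).** *Fix $r$ and $\omega$. Let $k,m,n\to\infty$ with*
$$
k\le\tfrac13\min\{m,n\},\qquad k=o(m+n),\qquad \log(m+n)=o(k).
$$
*The least risk on $\mathcal E(\omega)$ among linear sketching methods of size $k(m+n)$ is $\omega^{(1+o(1))k}$.*

The proof appears in Section B.5. The upper bound comes from (1.1), so no linear sketch improves the exponent obtained in [TYUC19] on this class.

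### 4.3. Comparison with Column Streams

In the simulations that motivate [TYUC19], the matrix arrives one column at a time. Nonlinear summaries are then available. The next result is a small variation on Frequent Directions [GLPW16], in which we also track a right factor, as in incremental SVD methods [Bra06].

**Proposition 4.4 (Column Streams).** *Let $r\le\varrho<k\le\min\{m,n\}$. There is a deterministic algorithm that reads each column of $A$ once, stores $k(m+n)+O(k^2)$ real numbers, and returns a factored matrix $B$ of rank at most $r$ with*
$$
\operatorname{rel}(A,B)\le\frac{r}{2(k-\varrho)}\cdot\frac{\tau_{\varrho+1}^2(A)}{\tau_{r+1}^2(A)}
$$
*whenever $\tau_{r+1}(A)>0$.*

*Proof.* Start with zero matrices $D\in\mathbb R^{m\times k}$ and $W\in\mathbb R^{n\times k}$. When the $j$th column of $A$ arrives, place it in the last column of $D$, and place $e_j$ in the last column of $W$.

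Let $V\in\mathbb R^{k\times k}$ hold the right singular vectors of $D$. Multiply both $D$ and $W$ on the right by $V\operatorname{diag}(\theta_1,\dots,\theta_k)$, where $\theta_i^2=1-\sigma_k^2(D)/\sigma_i^2(D)$, and $\theta_i=0$ if $\sigma_i(D)=0$. This restores zero last columns.

Before the insertion, both the $j$th row and the last column of $W$ vanish. Hence each step preserves the relations $D=AW$ and $\|W\|\le1$.

The matrix $D$ is the Frequent Directions sketch. At the end of the stream, [GLPW16, Thm. 1.1] gives
$$
0\preceq AA^T-DD^T\preceq\frac{\tau_{\varrho+1}^2(A)}{k-\varrho}\,I .
$$
Return $B=[\![D]\!]_rW^T$. Then $\langle A,B\rangle=\|[\![D]\!]_r\|_F^2\ge\|B\|_F^2$. By Weyl's inequality,
$$
\|A-B\|_F^2\le\|A\|_F^2-\|[\![D]\!]_r\|_F^2\le\tau_{r+1}^2(A)+\frac{r\,\tau_{\varrho+1}^2(A)}{k-\varrho}.
$$
Finally, use $\sqrt{1+x}\le1+x/2$. ∎

With $\varrho=k-1$, the error on $\mathcal E(\omega)$ is $O(\omega^{2k})$. In the regime of Theorem 4.3, a linear sketch therefore needs asymptotically at least twice the storage to match this guarantee.

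## 5. Conclusions

The worst-case relative error of a sketched truncated SVD has two sources. One is the loss from compression. The other is the difficulty of ordering nearly tied singular values. Every linear sketch suffers from the second source, a single core sketch can suffer more than necessary, and a column-stream algorithm can avoid it.

These results concern worst cases over spectral classes, and individual matrices may be easier. We have not optimized the constants, analyzed fast structured test matrices, or tested the split core numerically.

## Appendix A. Analysis of the Truncated Approximation

This appendix proves Theorem 3.1.

### A.1. Facts about Random Matrices

**Fact A.1.** *Let $G\in\mathbb R^{p\times q}$ be standard normal.*

*(i) For fixed $S_1,S_2$, we have $\mathbb E\|S_1GS_2\|^2\le C(\|S_1\|^2\|S_2\|_F^2+\|S_1\|_F^2\|S_2\|^2)$.*

*(ii) If $p\ge2q\ge4$, then $\mathbb E\|G^\dagger\|^2\le C/p$.*

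*(iii) For $u\ge0$, we have $\mathbb P\{\|G\|>\sqrt p+\sqrt q+u\}\le e^{-u^2/2}$.*

Parts (i) and (iii) follow from [HMT11, Props. 10.1 and 10.3]. Part (ii) follows by integrating the tail bound in [HMT11, Prop. A.3].

Let $Q_\perp$ and $P_\perp$ be orthonormal bases for the orthogonal complements of the ranges of $Q$ and $P$. Define
$$
\mu:=\|Q_\perp^TA\|^2+\|AP_\perp\|^2+k^{-1}\|Q_\perp^TA\|_F^2 .
$$

**Fact A.2 (Range Finder).** *If $1\le\varrho\le k/4$, then $\mathbb E\mu\le C\tau_{\varrho+1}^2(A)/k$.*

To see this, set $j=\lfloor k/2\rfloor$, and let $\Sigma_2$ hold the singular values of $A$ beyond the $j$th. In both the spectral and Frobenius norms, [HMT11, Thm. 9.1] gives
$$
\|Q_\perp^TA\|^2\le\|\Sigma_2\|^2+\|\Sigma_2G_2G_1^\dagger\|^2,
$$
where $G_1\in\mathbb R^{j\times k}$ and $G_2$ are independent standard normal matrices. By Fact A.1, the expectation is at most $C(\sigma_{j+1}^2+\tau_{j+1}^2/k)$ in the spectral norm and $C\tau_{j+1}^2$ in the Frobenius norm. Moreover, $\sigma_{j+1}^2\le4\tau_{\varrho+1}^2/k$. The same argument applies to $P$.

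### A.2. The Excess Energy

Introduce the convex function
$$
F(A):=\sum_{i\le r}\sigma_i^2(A)=\max_\Pi\|\Pi A\|_F^2=\max_{\operatorname{rank}B\le r}\big(2\langle A,B\rangle-\|B\|_F^2\big),
$$
where $\Pi$ ranges over orthogonal projectors of rank $r$. For $\operatorname{rank}B\le r$, define the excess energy
$$
\Delta(A,B):=\|A-B\|_F^2-\tau_{r+1}^2(A)=F(A)-2\langle A,B\rangle+\|B\|_F^2\ \ge0 .
$$
Since $\operatorname{rel}=(1+\Delta/\tau_{r+1}^2)^{1/2}-1$, we have
$$
\tfrac13\min\{1,\Delta/\tau_{r+1}^2\}\le\operatorname{rel}\le\tfrac12\,\Delta/\tau_{r+1}^2. \tag{A.1}
$$

One identity underlies both the upper and the lower bounds.

**Lemma A.3 (Second Differences).** *Let $\bar A=(A_++A_-)/2$, and set*
$$
\delta(A_+,A_-):=F(A_+)+F(A_-)-2F(\bar A).
$$
*If $\operatorname{rank}B\le r$, then $\Delta(A_+,B)+\Delta(A_-,B)\ge\delta(A_+,A_-)$. Equality holds for $B=[\![\bar A]\!]_r$.*

*Proof.* The left-hand side equals $F(A_+)+F(A_-)-2\big(2\langle\bar A,B\rangle-\|B\|_F^2\big)$. ∎

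### A.3. The Error in the Core Matrix

**Lemma A.4 (Core Error on a Subspace).** *Condition on $Q$ and $P$. The error $E:=\hat M-M$ has mean zero. For fixed orthonormal $U,V\in\mathbb R^{k\times p}$,*
$$
\mathbb E\|U^TEV\|^2\le Cp\mu/s .
$$

*Proof.* The matrices $\Phi_iQ$, $\Phi_iQ_\perp$, $\Psi_iP$, and $\Psi_iP_\perp$ are all independent and standard normal. Put
$$
\Gamma_i:=(\Phi_iQ)^\dagger\Phi_iQ_\perp,\qquad \Gamma_i':=(\Psi_iP)^\dagger\Psi_iP_\perp .
$$
As in [TYUC19, Lem. A.3], the $i$th summand in (2.2) equals $(Q^T+\Gamma_iQ_\perp^T)A(P+P_\perp\Gamma_i'^T)$. Therefore $E=E_1+E_2$, where
$$
E_1=\frac1\ell\sum_i\Gamma_iR_i,\qquad
R_i:=Q_\perp^TAP+Q_\perp^TAP_\perp\Gamma_i'^T,\qquad
E_2=\frac1\ell\sum_iQ^TAP_\perp\Gamma_i'^T .
$$
Fact A.1(i) and (ii) give
$$
\mathbb E\|R_i\|^2\le2\|Q_\perp^TA\|^2+\frac Ct\big(k\|Q_\perp^TA\|^2+\|Q_\perp^TA\|_F^2\big)\le C\mu .
$$

Condition on everything except the matrices $\Phi_iQ_\perp$. Then the entries of $E_1$ form a centered Gaussian vector with covariance at most $wI$, where
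$$
w:=\ell^{-2}\sum_i\|(\Phi_iQ)^\dagger\|^2\|R_i\|^2 .
$$
The same holds for $U^TE_1V$. Adding a suitable independent centered Gaussian matrix turns $U^TE_1V$ into $\sqrt w$ times a standard normal $p\times p$ matrix. By Jensen's inequality and Fact A.1(i), the conditional mean of $\|U^TE_1V\|^2$ is at most $Cpw$. Independence gives $\mathbb Ew\le C\mu/(\ell t)=C\mu/s$.

The same argument applies to $E_2^T$, with the fixed matrix $P_\perp^TA^TQ$ in place of $R_i$. Both $E_1$ and $E_2$ are integrable and conditionally centered, so $\mathbb EE=0$. ∎

### A.4. A Perturbation Bound

Beyond its linear term, a perturbation has only a second-order effect on $F$, except within the cluster of singular values comparable to $\sigma_r$.

**Lemma A.5 (Perturbation of the Captured Energy).** *Let $M\in\mathbb R^{k\times k}$ with $r<k$. Define*
$$
\sigma:=\sigma_r(M),\qquad g:=\sigma^2-\sigma_{r+1}^2(M),\qquad d:=\#\{j>r:\sigma_j(M)>\sigma/2\},\qquad q:=\min\{r,d\}.
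$$
*There are orthonormal matrices $U,V$ with the same number $p\le r+d$ of columns, depending only on $M$, such that for every $N\in\mathbb R^{k\times k}$ and $h>0$,*
$$
F(M+N)\le F(M)+2\langle[\![M]\!]_r,N\rangle+114\,r\|N\|^2+\frac{64\,q\sigma^2}{h}\|U^TNV\|^2+r(h-g)_+ .
$$

*Proof.* By orthogonal invariance, assume that $M=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$. Let $\mathcal J:=\{i:\sigma/2<\sigma_i<2\sigma\}$, and let $J$ be the coordinate projector onto $\mathcal J$. Take $U=V$ to be the corresponding columns of the identity, and write $\nu:=\|JNJ\|$.

Let $\Pi$ be a projector that attains $F(M+N)$. Let $\Pi_0$ project onto the first $r$ coordinates, and set $D:=\Pi-\Pi_0$. This matrix has trace zero, norm at most one, and rank at most $2r$. Its diagonal entries are nonpositive for $i\le r$ and nonnegative for $i>r$. Expanding $D^2$ shows that
$$
\sum_jD_{ij}^2=|D_{ii}| .
$$
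It follows that
$$
z:=-\langle D,M^2\rangle=\sum_i|\sigma_i^2-\sigma^2|\,|D_{ii}|\ \ge\ g\sum_{i>r}D_{ii}=\tfrac12\,g\|D\|_F^2. \tag{A.2}
$$
Expanding $\|\Pi(M+N)\|_F^2$, we obtain
$$
F(M+N)\le F(M)-z+2\langle[\![M]\!]_r,N\rangle+2\langle DM,N\rangle+r\|N\|^2. \tag{A.3}
$$
We split $DM$ into $JDJM$ and a remainder.

*The remainder.* For $i\notin\mathcal J$, we have $\sigma_i^2+4\sigma^2\le6|\sigma_i^2-\sigma^2|$. Sum first over the columns outside $\mathcal J$, and then over the remaining entries in rows outside $\mathcal J$, to get
$$
\|DM-JDJM\|_F^2\le\sum_{i\notin\mathcal J}(\sigma_i^2+4\sigma^2)|D_{ii}|\le6z .
$$
The remainder has rank at most $4r$, so its nuclear norm is at most $5\sqrt{rz}$.

*The cluster.* We have $JDJ\preceq J\Pi J$ and $JDJ\preceq J(I-\Pi_0)J$. Thus $JDJ$ has at most $q$ positive eigenvalues. Their sum $u$ satisfies
$$
u\le\min\{q,\ \sqrt q\,\|D\|_F\}.
$$
Next, put $y:=\sum_{i>r,\ i\notin\mathcal J}D_{ii}$. Since $\operatorname{tr}D=0$, we have $-\operatorname{tr}(JDJ)\le y$, and so $\|JDJ\|_*\le2u+y$. Also, $y\le r$, and (A.2) gives $\sigma^2y\le4z/3$. Hence $\sigma y\le\frac54\sqrt{rz}$.

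Since $\|JM\|\le2\sigma$, these estimates combine to give
$$
2\langle DM,N\rangle\le10\sqrt{rz}\,\|N\|+4\sigma\nu(2u+y)\le15\sqrt{rz}\,\|N\|+8\sigma\nu u .
$$
The first term on the right is at most $z/2+113\,r\|N\|^2$. The second vanishes if $q=0$. Otherwise, by the bounds on $u$ and (A.2),
$$
8\sigma\nu u\le\frac{64q\sigma^2\nu^2}{h}+\frac{hu^2}{4q}\le\frac{64q\sigma^2\nu^2}{h}+\frac z2+r(h-g)_+ .
$$
Substitute both bounds into (A.3). ∎

### A.5. The Endgame

Let $A\in\mathcal M(\varrho,\xi,\gamma)$, and write $\tau:=\tau_{r+1}(A)$. Since $Q$ and $P$ are orthonormal,
$$
\Delta(A,\hat A_r)=F(A)-F(M)+\Delta(M,[\![\hat M]\!]_r). \tag{A.4}
$$
Apply Weyl's inequality to the two identities
$$
A^TA=A^TQQ^TA+A^TQ_\perp Q_\perp^TA,\qquad Q^TAA^TQ=MM^T+Q^TAP_\perp P_\perp^TA^TQ .
$$
We find that $\sigma_i^2(A)-\mu\le\sigma_i^2(M)\le\sigma_i^2(A)$ for $i\le k$. In the notation of Lemma A.5, this yields
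$$
F(A)-F(M)\le r\mu,\qquad g\ge\gamma\tau^2-\mu,\qquad qp\sigma^2\le2rd\sigma^2\le8r\tau^2. \tag{A.5}
$$

The equality case of Lemma A.3, applied to the pair $M$ and $M+2E$, gives
$$
\Delta(M,[\![\hat M]\!]_r)\le F(M+2E)-2F(M+E)+F(M).
$$
Condition on $Q$ and $P$. Since $E$ is centered, Jensen's inequality gives $\mathbb EF(M+E)\ge F(M)$. Now use Lemma A.5 with $N=2E$. Its linear term has mean zero, and Lemma A.4 controls both norms. With $v:=\mu/s$, we reach
$$
\mathbb E\big[\Delta(A,\hat A_r)\mid Q,P\big]\le2r\mu+Crkv+\frac{Cr\tau^2v}{h}+r(h-\gamma\tau^2)_+ , \tag{A.6}
$$
where we have also used (A.4) and (A.5).

By Fact A.2, $\mathbb E\mu\le C\xi^2\tau^2/k$ and $\mathbb Ev\le C\xi^2\tau^2/(ks)$. Since $k\le s$, the first two terms of (A.6) have mean at most $Cr\xi^2\tau^2/k$.

Choose $h=\tau^2\max\{\gamma,\ \xi/\sqrt{ks}\}$. The last term vanishes when $\gamma$ attains this maximum, and otherwise it is at most $r\tau^2\xi/\sqrt{ks}$. In both cases, the last two terms have mean at most
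$$
\frac{Cr\xi^2\tau^2}{\max\{\gamma ks,\ \xi\sqrt{ks}\}} .
$$
Theorem 3.1 now follows from (A.1). ∎

### A.6. A Variant with Small Test Matrices

We justify Remark 3.3 under the assumptions of Theorem 4.1. Form the Gaussian three-sketch with core parameter $2k+1$, and let $\hat A$ be its untruncated approximation. By [TYUC19, Thm. 5.1], the residual $R:=A-\hat A$ satisfies $\mathbb E\|R\|_F^2\le4\xi^2\tau^2$.

In parallel, maintain an independent sketch $\mathscr S_0(A)$ of size $T_0=\lfloor k(m+n)/2\rfloor$. The coefficients of $\mathscr S_0$ are $4k$-wise independent uniform signs, scaled by $T_0^{-1/2}$. As in [CW09], limited independence keeps the seed short; here $O(k\log(mn))$ bits suffice. The total sketch size is at most $2k(m+n)$.

Replace the core estimate by
$$
\hat M:=Q^T\big[\hat A+\mathscr S_0^*\big(\mathscr S_0(A)-\mathscr S_0(\hat A)\big)\big]P .
$$
Conditional on the Gaussian test matrices, the error $E=Q^T[\mathscr S_0^*\mathscr S_0(R)-R]P$ is centered.

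Let $p\le k$. For fully independent signs, the Hanson–Wright inequality [RV13] and polarization give
$$
\big(\mathbb E|x^TEy|^{2p}\big)^{1/p}\le Cp\|R\|_F^2/T_0\qquad\text{for unit vectors }x,y.
$$
This moment has degree at most $4k$ in the signs, so limited independence does not change it. The norm of a $p\times p$ matrix is at most twice the maximum of its bilinear form over a pair of $1/4$-nets, each with at most $9^p$ points. Summing the moments over these nets yields
$$
\mathbb E\|U^TEV\|^2\le Cp\|R\|_F^2/T_0 .
$$
Thus Section A.5 applies with $v=\|R\|_F^2/T_0$ and $s=m+n$. The expected relative error is at most $C\Lambda(k,m+n)$.

## Appendix B. Proofs of the Lower Bounds

We construct pairs of matrices that have the same sketch but no good approximation in common.

### B.1. Indistinguishable Pairs

**Lemma B.1 (Two-Point Bound).** *Consider a linear sketching method with risk $\mathcal R$ on some class. Let $A_+$ and $A_-$ be random matrices with $\mathscr S(A_+)=\mathscr S(A_-)$. Assume that each, taken separately, is independent of the randomness of the method. Assume also that, on an event $\mathcal G$, both belong to the class and satisfy $\tau_{r+1}\le\bar\tau$, where $\bar\tau$ is a constant. Then*
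$$
\mathcal R\ge\tfrac1{12}\,\mathbb E\big[\min\{1,\ \delta(A_+,A_-)/\bar\tau^2\}\,\mathbf 1_{\mathcal G}\big].
$$

*Proof.* The method returns the same $B$ for both inputs. By independence, $\mathbb E[\operatorname{rel}(A_\pm,B)\mathbf 1_{\mathcal G}]\le\mathcal R$. By Lemma A.3, one of the two excess energies is at least $\delta/2$. Add the two expectations and apply (A.1). ∎

### B.2. Bordered Matrices

Fix orthonormal matrices $U,V$ with $r$ columns, and fix $b,h,\beta>0$. Put $a:=(b^2+2h)^{1/2}$. For a matrix $N$ of conforming size, define
$$
\mathcal B(N):=\begin{bmatrix}N&aU\\ bV^T&0\end{bmatrix}.
$$
The nonzero singular values of $\mathcal B(0)$ are $a$ and $b$, each repeated $r$ times. Call $N$ *admissible* if
$$
\|N\|\le b/2,\qquad\|U^TN\|\le\beta,\qquad\|NV\|\le\beta,\qquad\|U^TNV\|\le h/b .
$$
The admissible matrices form a convex set. On this set, a small gap $h$ gives $F\circ\mathcal B$ large curvature.

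**Lemma B.2 (Curvature at a Near Tie).** *If $N$ is admissible, then $A=\mathcal B(N)$ satisfies*
$$
\sigma_r^2(A)-\sigma_{r+1}^2(A)\ge2h-2\beta^2 .
$$
*If $N_+$ and $N_-$ are admissible and $H=(N_+-N_-)/2$, then*
$$
\delta\big(\mathcal B(N_+),\mathcal B(N_-)\big)\ge\frac{b^2}{3h}\|U^THV\|_F^2-4r\beta^2 .
$$

*Proof.* Set
$$
\Theta:=U^TNV,\qquad W:=\begin{bmatrix}a^2I&b\Theta\\ b\Theta^T&b^2I\end{bmatrix}.
$$
The eigenvalues of $W$ are $b^2+h\pm\varphi(\sigma_i(\Theta))$ for $i\le r$, where $\varphi(x):=(h^2+b^2x^2)^{1/2}$. The largest $r$ are at least $b^2+2h$, and the others are at most $b^2$.

Write a vector in the domain of $A^T$ as $w=(Ux+z,\ y)$ with $U^Tz=0$. Then
$$
\|A^Tw\|^2=\begin{bmatrix}x\\y\end{bmatrix}^TW\begin{bmatrix}x\\y\end{bmatrix}+\|N^T(Ux+z)\|^2+2b\,z^TNVy .
$$
The sum of the last two terms is nonnegative when $z=0$. In general, admissibility bounds it by
$$
\big(2\beta^2\|x\|^2+\tfrac12b^2\|z\|^2\big)+\big(\tfrac12b^2\|z\|^2+2\beta^2\|y\|^2\big).
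$$
So $AA^T\preceq(W+2\beta^2I)\oplus b^2I$ in these coordinates. The Courant–Fischer theorem gives
$$
\lambda_i(W)\le\sigma_i^2(A)\le\lambda_i(W)+2\beta^2\quad(i\le r),\qquad\sigma_{r+1}^2(A)\le b^2+2\beta^2 .
$$
This proves the first claim. It also shows that $f(\Theta)\le F(A)\le f(\Theta)+2r\beta^2$, where
$$
f(\Theta):=r(b^2+h)+\sum_{i\le r}\varphi(\sigma_i(\Theta)).
$$

For $|x|\le h/b$, we have $\varphi''(x)\ge b^2/(3h)$. Hence $\psi(x):=\varphi(x)-b^2x^2/(6h)$ is even and convex on this interval. Convex scalar functions induce convex trace functions, so
$$
\Theta\mapsto\sum_{i\le r}\psi(\sigma_i(\Theta))=\tfrac12\operatorname{tr}\psi\left(\begin{bmatrix}0&\Theta\\ \Theta^T&0\end{bmatrix}\right)
$$
is convex on $\{\|\Theta\|\le h/b\}$. The second difference of $f$ is therefore at least that of $b^2\|\Theta\|_F^2/(6h)$, which equals $b^2\|U^THV\|_F^2/(3h)$. Replacing $f$ by $F$ loses at most $4r\beta^2$. ∎

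### B.3. A Poorly Measured Rectangle

**Proposition B.3 (Rectangle Bound).** *Assume that $\varrho\ge2r$ and $r\le K\le L$, with $K+r\le m$ and $L+r\le n$. Suppose that, almost surely, the restriction of $\mathscr S$ to matrices supported on the leading $K\times L$ block has rank at most $KL/2$. Then the risk $\mathcal R$ on $\mathcal M(\varrho,\xi,\gamma)$ is at least $c\,\Lambda(K,L)$.*

*Proof.* **Step 1: The pair.** Draw a standard normal $G\in\mathbb R^{K\times L}$ and uniformly random orthonormal matrices $U\in\mathbb R^{K\times r}$ and $V\in\mathbb R^{L\times r}$. These are independent of each other and of the method.

Let $H$ be the orthogonal projection of $G$ onto the kernel of the restricted map. Define
$$
N_+:=G,\qquad N_-:=G-2H,\qquad A_\pm:=\mathcal B(N_\pm),
$$
and pad $A_\pm$ with zeros to size $m\times n$. We use the parameters
$$
\beta:=6\sqrt L,\qquad b:=\frac{2\beta}{\xi}\sqrt{K/r}\ \ge2\beta ,
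$$
and choose $h$ below.

The two matrices have the same sketch. Given $U$, $V$, and the randomness of the method, $N_-$ is a reflection of $G$, so it is standard normal. Thus each of $A_\pm$ is independent of the method.

**Step 2: The good event.** Let $\mathcal G$ be the event that $\|N_\pm\|\le\beta$ and $\|U^TN_\pm V\|\le6\sqrt r$ for both signs. By Fact A.1(iii), $\mathbb P(\mathcal G^c)\le4e^{-8}$.

The kernel has dimension at least $KL/2$, and $H$ is independent of $(U,V)$. Therefore
$$
\mathbb E\|U^TH\|_F^2\ge rL/2,\qquad\mathbb E\|U^THV\|_F^2\ge r^2/2 .
$$
Given $(\mathscr S,U,V)$, the entries of these two matrices are centered Gaussians with variance at most one. So the fourth moments of the two norms are at most $3(rL)^2$ and $3r^4$. Since $(12e^{-8})^{1/2}<1/4$, the Cauchy–Schwarz inequality yields
$$
\mathbb E\big[\|U^TH\|_F^2\mathbf 1_{\mathcal G}\big]\ge rL/4,\qquad
\mathbb E\big[\|U^THV\|_F^2\mathbf 1_{\mathcal G}\big]\ge r^2/4. \tag{B.1}
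$$

**Step 3: Membership in the class.** On $\mathcal G$, we have $\|N_\pm\|_F\le\beta\sqrt K=\xi b\sqrt r/2$. Each $\tau_j$ is 1-Lipschitz in the Frobenius norm, so comparison with $\mathcal B(0)$ gives
$$
\tau_{\varrho+1}(A_\pm)\le\tfrac12\xi b\sqrt r,\qquad\tfrac12b\sqrt r\le\tau_{r+1}(A_\pm)\le\tfrac32b\sqrt r=:\bar\tau .
$$
Set
$$
h_0:=6b\sqrt r+3\gamma rb^2 .
$$
Suppose that $h\ge\max\{h_0,2\beta^2\}$. On $\mathcal G$, both $N_\pm$ are admissible, and Lemma B.2 gives $\sigma_r^2(A_\pm)-\sigma_{r+1}^2(A_\pm)\ge h\ge\gamma\bar\tau^2$. Hence $A_\pm\in\mathcal M(\varrho,\xi,\gamma)$ on $\mathcal G$, and Lemma B.1 applies.

**Step 4: The first term.** Let $\Pi$ project onto the leading $r$ left singular vectors of $(A_++A_-)/2$. Use $\Pi$ as a trial projector for $F(A_\pm)$. The parallelogram law gives $\delta(A_+,A_-)\ge2\|\Pi H\|_F^2$, where $H$ is padded with zeros.

As $h\to\infty$, the projector $\Pi$ converges to $UU^T\oplus0$. Therefore $\liminf\delta\ge2\|U^TH\|_F^2$. On $\mathcal G$, this last quantity is at most $2r\beta^2\le\bar\tau^2$. Lemma B.1, Fatou's lemma, and (B.1) imply
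$$
\mathcal R\ge\frac{rL}{24\bar\tau^2}\ge c\,\frac{\beta^2}{b^2}. \tag{B.2}
$$

**Step 5: The second term.** We claim that $r/h_0\le C\mathcal R$.

If $h_0<2\beta^2$, then $h_0^2\ge36rb^2$ gives $r/h_0\le h_0/(36b^2)\le\beta^2/b^2$. The claim follows from (B.2).

Otherwise, take $h=h_0$. On $\mathcal G$, we have $\|U^THV\|_F^2\le36r^2$. The lower bound for $\delta$ in Lemma B.2 is then at most $2br^{3/2}\le\bar\tau^2$. Lemmas B.1 and B.2, together with (B.1), give
$$
\mathcal R\ge\frac1{12\bar\tau^2}\left(\frac{b^2r^2}{12h_0}-4r\beta^2\right)\ge c\,\frac r{h_0}-C\,\frac{\beta^2}{b^2}.
$$
Use (B.2) to absorb the last term. This proves the claim.

Finally, $b\sqrt r=12\sqrt{KL}/\xi$, so
$$
\frac{\beta^2}{b^2}=\frac{r\xi^2}{4K},\qquad\frac r{h_0}\ge\frac1{432}\cdot\frac{r\xi^2}{\xi\sqrt{KL}+\gamma KL}.
$$
Both terms of $\Lambda(K,L)$ are thus at most $C\mathcal R$. ∎

### B.4. Counting Measurements

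We now prove Theorem 4.1 and Corollary 4.2. The input class and the three-sketch format are invariant under transposition, so assume that $m\le n$. The hypotheses give $r\le k/8$.

For Theorem 4.1(a), take $K=9k$ and $L=n-r$. The whole sketch has size at most $4kn\le KL/2$. Proposition B.3 applies, and $\Lambda(K,L)\ge\Lambda(k,m+n)/9$.

For part (b), consider a matrix $A$ supported on the leading $K\times L$ block. Then $\Upsilon A$ is supported on $L$ columns, while $A\Omega^T$ and $A\Psi^T$ are supported on $K$ rows. The core sketch is a linear function of $A\Psi^T$. The restricted sketch therefore has rank at most
$$
kL+K(k+s). \tag{B.3}
$$
Take $K=4k$ and $L=6s$. Then (B.3) is at most $KL/2$, and $L+r\le7s\le n$. Proposition B.3 applies, and $\Lambda(K,L)\ge\Lambda(k,s)/24$. ∎

The claims about the least risk in Corollary 4.2 follow from part (a), Theorem 3.1, and (3.1).

For the last claim, note that a three-sketch within the budget has range parameter at most $2k$ and core parameter at most $2\sqrt{kn}$. If $n\ge400k$, take $K=8k$ and $L=\lceil16\sqrt{kn}\,\rceil$, so that $L+r\le n$. By (B.3), the restricted rank is at most $2kL+4K\sqrt{kn}\le KL/2$. Proposition B.3 gives risk at least $cr\xi/\sqrt{KL}$, as required. If $n<400k$, the two displayed rates in the corollary are comparable, and part (a) suffices. ∎

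### B.5. Exponential Decay

This section proves Theorem 4.3. Fix $\varepsilon\in(0,1)$. All assertions below hold once $k$ is large enough.

**The upper bound.** Run the original method with range parameter $k'=\lfloor(1-\varepsilon)k\rfloor$ and core parameter $2k'+1$. This fits the budget because $k=o(m+n)$. With $\varrho=k'-2$, the bound (1.1) shows that the expected relative error is at most
$$
4\sqrt{k'}\,\frac{\tau_{k'-1}}{\tau_{r+1}}\le\frac{4\sqrt{k'}\,\omega^{k'-r-2}}{\sqrt{1-\omega^2}}=\omega^{(1-\varepsilon+o(1))k}.
$$

**The pair.** For the lower bound, set $K=\lceil(1+\varepsilon)k\rceil$. Let $\mathcal X$ be the space of $(m-r)\times(n-r)$ matrices of the form
$$
\begin{bmatrix}0_{K\times K}&G_1\\G_2&0\end{bmatrix},
$$
regarded as leading blocks of $m\times n$ matrices. Its dimension is $K(m+n-2r-2K)>k(m+n)$. Hence the restriction of $\mathscr S$ to $\mathcal X$ has a nontrivial kernel.

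Draw $G$ uniformly from the unit Frobenius sphere of $\mathcal X$, independently of the method. Let $H$ be its projection onto the kernel. Then $\mathbb E\|H\|_F^2\ge1/(mn)$, so some fixed position $(i,j)$ satisfies
$$
\mathbb EH_{ij}^2\ge(mn)^{-2}.
$$
After transposing the problem if necessary, we may assume that $i\le K<j$.

Let $D$ be a diagonal matrix supported on the leading $K\times K$ block, with $D_{ii}=0$. Its other diagonal entries in that block are $\omega^{u-K}$ for $u=1,\dots,K-1$. Put
$$
N_+:=D+G,\qquad N_-:=D+G-2H .
$$
Use the rank-one case of Section B.2, with
$$
U=e_i,\qquad V=e_j,\qquad\beta=1,\qquad h=b=4\omega^{-K-1},
$$
and define the $m\times n$ matrices
$$
A_\pm:=\mathcal B(N_\pm)\oplus2aI_{r-1}.
$$
Reflections preserve the uniform distribution on the sphere. As before, the two matrices have the same sketch, and each is independent of the method.

**The spectrum.** We claim that both $N=N_\pm$ satisfy
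$$
\sigma_u(N)\le2\omega^{u-K-1}=\tfrac12b\,\omega^u\qquad\text{for all }u\ge1. \tag{B.4}
$$
For $u\le K+1$, this follows from $\sigma_u(N)\le\sigma_u(D)+1$. For $u>2K$, it holds because $\operatorname{rank}N\le2K$.

For the remaining $u$, put $p=2K+1-u\in\{1,\dots,K-1\}$. Let $D_1$ be the $p\times p$ principal submatrix that holds the largest entries of $D$. Let $G_1'$ consist of the corresponding rows of the upper-right block of $N$, and let $G_2'$ consist of the corresponding columns of the lower-left block. The matrix
$$
\begin{bmatrix}D_1&G_1'\\G_2'&G_2'D_1^{-1}G_1'\end{bmatrix}
$$
has rank $p$. Restoring the other $K-p$ rows and $K-p$ columns raises the rank to at most $2K-p=u-1$. The resulting matrix differs from $N$ only by the block $G_2'D_1^{-1}G_1'$, whose norm is at most $\omega^{K-p}=\omega^{u-K-1}$. This proves (B.4).

In particular, $\|N_\pm\|\le b/2$. The $i$th row and the $j$th column of $D$ vanish, so both $N_\pm$ are admissible. Since $\|\mathcal B(N_\pm)\|\le2a$, the added block supplies the $r-1$ largest singular values of $A_\pm$. The border of $\mathcal B$ has rank two, so Weyl's inequalities give
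$$
\tfrac12b\le\sigma_{r+1}(A_\pm)\le\tfrac32b,\qquad\sigma_{r+1+u}(A_\pm)\le\sigma_u(N_\pm)\le\tfrac12b\,\omega^u .
$$
Therefore $A_\pm\in\mathcal E(\omega)$ always, and $\tau_{r+1}^2(A_\pm)\le\bar\tau^2:=9b^2/(4(1-\omega^2))$.

**The risk.** The added block contributes a constant to $F$, so the rank-one case of Lemma B.2 gives
$$
\delta(A_+,A_-)\ge\tfrac13\,bH_{ij}^2-4 .
$$
The right-hand side is at most $b/3\le\bar\tau^2$. By Lemma B.1,
$$
\mathcal R\ge\frac{1-\omega^2}{27b^2}\left(\frac b{3(mn)^2}-4\right)=\omega^{(1+\varepsilon+o(1))k},
$$
where the last step uses $\log(m+n)=o(k)$. Since $\varepsilon$ is arbitrary, the two bounds prove Theorem 4.3. ∎
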